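# Recovering a Repeated State from a Sequence with Bounded Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery problem behind minimum-variance clustering of a sequence. Among $N$ points of $\mathbb R^d$, some $M$ are measurements of one unknown state with independent standard Gaussian errors, and the gaps between their indices lie in $[T_{\min},T_{\max}]$. The other points are arbitrary but do not depend on these errors. The task is to output a short list containing a point close to the state. Without the gap constraints, the error cannot be made to vanish. Fix $T_{\min}<T_{\max}=T$, and let $M$ be proportional to $N$ with $Cd\le M\le N/T$. We prove that the minimax error of a list of sufficiently large constant size has order $(d/M)^{1/(2T)}$. For $M\ge Cd^{T/2}$, we give a polynomial-time algorithm with error $\mathcal O(d^{1/4}M^{-1/(2T)}\ln M)$. A lower bound for low-degree polynomial tests matches this error up to logarithmic factors, which is evidence of a computational gap for every $T\ge3$.

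**Keywords:** Sequence clustering · Euclidean space · List-decodable estimation · Minimax rate · Polynomial-time algorithm · Low-degree polynomials

## 1 Introduction

This paper concerns a state that recurs, at intervals bounded above and below, in a sequence of noisy measurements. Khamidullin, Khandeev and Panasenko [1] treat this situation as a least-squares clustering problem and give asymptotically exact algorithms for its objective. Our aim is to determine how accurately the state itself can be found, and at what computational cost.

If the order of the measurements is ignored, the other measurements cause an error that no amount of data removes. We show that the upper bound $T$ on the intervals changes this. Any $T$ consecutive points include a measurement of the state $x$, so for every direction $v$,
$$\mathbb E\prod_{i=1}^{T}\langle v,\,y_{n+i}-x\rangle=0 .$$
Thus $\langle v,x\rangle$ is a root of a monic polynomial of degree $T$ that can be estimated from the data. We turn this identity into algorithms and prove that the resulting exponent is optimal as soon as two different interval lengths are allowed.

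Section 2 states the problem, earlier work and our results. Section 3 solves an auxiliary problem of shortening a list. Section 4 gives the two algorithms, and Sect. 5 gives the lower bounds.

## 2 Problem Formulation, Related Problems, and Known Results

Call a set $\mathcal M=\{n_1<\dots<n_M\}\subseteq\{1,\dots,N\}$ *admissible* if
$$T_{\min}\le n_m-n_{m-1}\le T_{\max},\qquad m=2,\dots,M. \tag{1}$$

**Problem 1** [1]. For points $y_1,\dots,y_N\in\mathbb R^d$, find an admissible set that minimizes the sum of squared distances from its points to their centroid.

We formalize the application that motivates Problem 1 as follows.

**Problem 2.** The numbers $d,N,M,T_{\min},T_{\max}$ are known. An *instance* consists of an unknown state $x\in\mathbb R^d$, an unknown admissible set $\mathcal M$, and arbitrary fixed points $y_n$, $n\notin\mathcal M$. For $n\in\mathcal M$ we have $y_n=x+\xi_n$, where the errors $\xi_n\sim\mathcal N(0,I_d)$ are independent. From $y_1,\dots,y_N$, find a short list of points. Its *error* is the distance from $x$ to the nearest point of the list.

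Conditioning extends the model to random points outside $\mathcal M$, provided that they are independent of the errors. A list is unavoidable, since about $N/(MT_{\min})$ different states may recur in disjoint parts of the sequence.

Problem 1 is strongly NP-hard for $T_{\min}<T_{\max}$ [2]. It has a 2-approximation algorithm [3] and, in fixed dimension, an FPTAS [4]. For $M\ge\beta N$ it has an asymptotically exact randomized algorithm [1]. These guarantees concern the objective, and even an exact minimizer may be far from $x$. For example, if the points outside $\mathcal M$ coincide and contain an admissible subsequence, then that subsequence is optimal.

Without (1), Problem 2 is a case of *list-decodable mean estimation* [5]. Let $\beta=M/N$ be small. In high dimension, the best error of a list of size $\mathrm{poly}(1/\beta)$ has order $\sqrt{\ln(1/\beta)}$, however large $N$ is [6]. A nonvanishing error also remains when only a small constant fraction of the points is contaminated [7].

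Consistency is known when the contaminating points form a minority and also carry standard Gaussian errors. The rate is then only $(\ln N)^{-1/2}$ [8, 9]. Fractional powers of $N$ occur for Gaussian mixtures with a bounded number of components [10], but in Problem 2 the other points obey no such model. If $T_{\min}=T_{\max}$, averaging along arithmetic progressions gives error $\mathcal O(\sqrt{d/M})$. We know of no earlier consistency result for Problem 2 with $T_{\min}<T_{\max}$.

Throughout, $T=T_{\max}\ge2$ is fixed, and $c,C,C_1,\dots$ are positive constants that depend only on $T$. Running times refer to exact real arithmetic. Evaluations of standard functions, eigenvalue computations and semidefinite programs of polynomial size count as polynomial-time operations.

Our main results are the following.

- If $M\ge Cd$, a list of $\mathcal O(N/M)$ points attains error $\mathcal O((d/M)^{1/(2T)})$ (Theorem 1).
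- If $M\ge Cd^{T/2}$, such a list with error $\mathcal O(d^{1/4}M^{-1/(2T)}\ln M)$ can be found in polynomial time (Theorem 2).
- If $T_{\min}<T$ and $N\ge MT$, the first rate is optimal for lists of any constant size, and even of size $2^d$ (Theorem 3). Under the same conditions, improving the second rate by more than logarithmic factors would solve a testing problem on which polynomials of polylogarithmic degree fail (Theorem 4).

Several tools are borrowed. Multiplying equations to eliminate an unknown label is familiar from generalized PCA [11]. The second algorithm uses matrix exponential weights for outlier detection, as in [12], and the Cauchy–Schwarz certificate for tensors of odd order, as in [13]. It also uses pseudo-expectations of minimum norm, as in [14, 15]. The lower bounds use the hidden-direction method [16] and the low-degree framework [17].

## 3 Auxiliary Problem

Both algorithms end by solving the following problem.

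**Problem 3.** We are given $\varepsilon>0$, a finite set $\mathcal Z\subset\mathbb R^d$, and a rule that assigns to each unit vector $v$ a set $\mathcal R(v)$ of at most $T$ real numbers. An unknown point $x$ satisfies
$$\operatorname{dist}(x,\mathcal Z)\le\varepsilon,\qquad \operatorname{dist}(\langle v,x\rangle,\mathcal R(v))\le\varepsilon\quad\text{for all unit }v. \tag{2}$$
Find at most $T$ points, one of which is within $C\varepsilon$ of $x$.

Put $K=\binom{T+1}{2}$.

**Algorithm $\mathcal A$.**

*Input:* $\varepsilon$, $\mathcal Z$, $\mathcal R$.

*Step 1.* Greedily choose a maximal subset of $\mathcal Z$ with pairwise distances greater than $4K\varepsilon$. If it has at most $T$ points, stop.

*Step 2.* Take $T+1$ of its points, and let $e_1,\dots,e_K$ be their normalized differences. Choose the signs in $w=\sum_k\pm e_k$ to maximize $\|w\|$, and put $v=w/\|w\|$.

*Step 3.* Delete from $\mathcal Z$ every $z$ with $\operatorname{dist}(\langle v,z\rangle,\mathcal R(v))>2\varepsilon$. Return to Step 1.

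*Output:* the last subset chosen at Step 1.

**Lemma 1.** *Algorithm $\mathcal A$ stops after at most $|\mathcal Z|+1$ rounds. Under (2), its output has error at most $(4K+1)\varepsilon$.*

*Proof.* Changing one sign does not increase $\|w\|$, so $|\langle w,e_k\rangle|\ge1$ for every $k$. This is the argument of Bang's lemma [18]. Since $\|w\|\le K$, the projections of the $T+1$ points on $v$ are more than $4\varepsilon$ apart. Hence Step 3 deletes at least one of them. By (2), the point of $\mathcal Z$ nearest to $x$ is never deleted. By maximality, it lies within $4K\varepsilon$ of the output. ∎

## 4 Recovery Algorithms

We use three known facts.

**Fact 1** [5]. *Suppose that $J\ge d$ of $JT$ given points are i.i.d. with mean $x$ and covariance at most $4I_d$, and the others are arbitrary. A polynomial-time algorithm returns at most $C$ points such that, with probability at least $1-e^{-cJ}$, one of them is within $r_0$ of $x$. Here $r_0\ge1$ depends only on $T$.*

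**Fact 2.** *Let $X_1,\dots,X_J$ be independent, and let $\mathcal F$ be a class of indicator functions of VC dimension at most $V$, where $V\ge1$. With probability at least $1-\gamma$,*
$$\sup_{f\in\mathcal F}\Big|\frac1J\sum_j\big(f(X_j)-\mathbb Ef(X_j)\big)\Big|\le C\sqrt{\frac{V+\ln(1/\gamma)}{J}} .$$

This is the VC inequality [19, Sect. 8.3] combined with the bounded differences inequality. Its proof by symmetrization and chaining does not require identical distributions.

**Fact 3** (a case of the master tail bound of [20]). *Let $\sigma_j$ be independent uniform signs, and let $A_j$ be $m\times m$ matrices determined by $\sigma_1,\dots,\sigma_{j-1}$. Call $\max\{\|\sum A_jA_j^\top\|,\|\sum A_j^\top A_j\|\}$ the variation. The probability that the variation is at most $V$ and $\|\sum\sigma_jA_j\|>t\sqrt V$ is at most $2me^{-t^2/2}$.*

### 4.1 The Common First Stage

Put $J=\lfloor M/(4T)\rfloor$. Cut the sequence into consecutive segments of length $2JT$, discarding the remainder. Apply Fact 1 to the first half of each segment. For each resulting center $z_0$, subtract $z_0$ from the points in the second half of that segment. Divide this half into $J$ windows of $T$ consecutive points, and write $y_{ji}$ for point $i$ of window $j$.

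Each algorithm below is run on every such array and returns at most $T$ points. We add $z_0$ back and take the union of the outputs. The final list has at most $CN/M$ points.

Some segment lies inside $[n_1,n_M]$, and any $T$ consecutive indices of this segment meet $\mathcal M$. With probability at least $1-e^{-cJ}$, one of its centers is within $r_0$ of the state. It suffices to analyze the corresponding array, in which $\|x\|\le r_0$ after translation.

In each window of this array, *mark* the first point whose index belongs to $\mathcal M$, and condition on all unmarked points. The marked point of window $j$ is then $x+\xi_j$, with independent errors $\xi_j$, and all other points are fixed.

### 4.2 An Algorithm with the Optimal Rate

Let $\Phi$ be the standard normal distribution function.

**Algorithm $\mathcal A_1$.**

*Input:* an array $(y_{ji})$ and $\gamma\in(0,1)$.

*Step 1.* Put $\varepsilon=C_1((d+\ln(1/\gamma))/M)^{1/(2T)}$. Let $\mathcal Z$ be a finite grid that is an $\varepsilon$-net of the ball $\|z\|\le r_0$.

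*Step 2.* For a unit vector $v$, define
$$P_v(t)=\frac1J\sum_{j=1}^J\prod_{i=1}^T\big(t-\mathbf 1\{\langle v,y_{ji}\rangle\ge0\}\big).$$
To obtain $\mathcal R(v)$, move each complex root of $P_v$ to the nearest point of $[\Phi(-r_0),\Phi(r_0)]$ and apply $\Phi^{-1}$.

*Output:* the result of Algorithm $\mathcal A$ for $\varepsilon,\mathcal Z,\mathcal R$.

**Theorem 1.** *Let $M\ge C(d+\ln(1/\gamma))$. On every instance of Problem 2, the first stage followed by Algorithm $\mathcal A_1$ returns at most $CN/M$ points. With probability at least $1-\gamma$, their error is at most*
$$C\Big(\frac{d+\ln(1/\gamma)}{M}\Big)^{1/(2T)} .$$
*For fixed $d$, the running time is polynomial.*

*Proof.* Put $t_v=\Phi(\langle v,x\rangle)$. The indicator of a marked point has mean $t_v$, so $\mathbb EP_v(t_v)=0$.

Expand $P_v$ in the averages of the functions $\prod_{i\in E}\mathbf 1\{\langle v,y_{ji}\rangle\ge0\}$, where $E\subseteq\{1,\dots,T\}$. Fix $E$ and let $v$ vary. By the Sauer–Shelah lemma for half-spaces, these functions produce at most $(eTm/d)^d$ patterns on any $m\ge d$ windows. Their VC dimension is therefore at most $Cd$. By Fact 2, with probability at least $1-\gamma/2$,
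$$\sup_v|P_v(t_v)|\le C\sqrt{(d+\ln(1/\gamma))/M}.$$

Since $P_v$ is monic of degree $T$, it has a root within $|P_v(t_v)|^{1/T}$ of $t_v$. Moving this root to the interval does not increase its distance from $t_v$, and $\Phi^{-1}$ is $C$-Lipschitz on the interval. Thus (2) holds for large $C_1$, and Lemma 1 applies. The first stage fails with probability at most $\gamma/2$. For fixed $d$, the grid has polynomial size. ∎

### 4.3 A Polynomial-Time Algorithm

We replace the grid by a set of polynomial size. The first step is to neutralize points that could inflate the variance, in a way that does not depend on the error of the marked point in the same window.

Write $T=2h+\iota$ with $\iota\in\{0,1\}$. Put $L=C_2\ln M$ and $\bar y=(1,y)\in\mathbb R^{d+1}$. Let $\mathcal U$ consist of the three sets $\{1,\dots,h\}$, $\{h+1,\dots,2h\}$ and $\{1,\dots,2h\}$.

**Procedure $\mathcal B$.**

*Input:* an array $(y_{ji})$.

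*Step 1.* Replace by $0$ every point with $\|y\|^2>Ld$. Then simultaneously replace by $0$ both members of every pair of entries with $\langle y,y'\rangle^2>L^2d$.

*Step 2.* Process the windows $j=1,\dots,J$ in order. Using the windows already processed, put, for $U\in\mathcal U$,
$$S_U=\sum_{l<j}\bigotimes_{i\in U}\bar y_{li}\bar y_{li}^\top,\qquad W_U=\frac{\exp(S_U/(2Ld)^{|U|})}{\operatorname{tr}\exp(S_U/(2Ld)^{|U|})}.$$
For $E\subseteq\{1,\dots,T\}$, let $Y_i^E=\bar y_{ji}\bar y_{ji}^\top$ if $i\in E$, and $Y_i^E=I_{d+1}$ otherwise. Put
$$q(E)=\sum_{U\in\mathcal U}\operatorname{tr}\Big(W_U\bigotimes_{i\in U}Y_i^E\Big).$$
Call $E$ *heavy* if $q(E)>3L^{|E|}$. Replace $y_{ji}$ by $0$ whenever $i$ belongs to an inclusion-minimal heavy set.

*Output:* the modified array.

For the modified array and a variable $u\in\mathbb R^d$, put
$$a_j=\bigotimes_{i=1}^{h}(y_{ji}-u),\qquad b_j=\bigotimes_{i=h+1}^{2h}(y_{ji}-u),\qquad c_j=(y_{jT}-u)^{\otimes\iota}.$$
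Thus $c_j=1$ for even $T$. Define
$$X_j(z)=\sum_{l<j}\langle z,c_l\rangle a_lb_l^\top,\qquad F=\sum_j a_jb_j^\top\otimes X_j(c_j),\qquad F_0=\sum_j\|c_j\|^2(a_j\otimes b_j)(a_j\otimes b_j)^\top,$$
$$G(u)=J^{-2}\,I_d^{\otimes\iota}\otimes(F+F^\top+F_0),\qquad p(v,t)=\frac1J\sum_j\prod_{i=1}^T\big(t-\langle v,y_{ji}\rangle\big).$$
The entries of the symmetric matrix $G(u)$ are polynomials of degree at most $2T$.

Let $s=J^{-1}\sum_j\langle a_j,v^{\otimes h}\rangle\langle b_j,v^{\otimes h}\rangle c_j$. Then $\langle v^{\otimes T},G(u)v^{\otimes T}\rangle=\|v\|^{2\iota}\|s\|^2$ and $p(v,\langle v,u\rangle)=\pm\langle v^{\otimes\iota},s\rangle$. By Lagrange's identity,
$$\langle v^{\otimes T},G(u)v^{\otimes T}\rangle-p(v,\langle v,u\rangle)^2\ \text{ is a sum of squares of polynomials in }(u,v). \tag{3}$$

Put $\delta^2=C_3L^{2T}d^{T/2}/J$. The constants $C_2$ and $C_3$ are chosen large, in this order.

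**Lemma 2.** *If $M\ge Cd^{T/2}$, then $\|G(x)\|\le\delta^2$ with probability at least $1-M^{-2}$.*

*Proof.* Throughout, $u=x$ and $J\ge d^{T/2}$.

*Deterministic bounds.* Let $E$ be the set of positions of window $j$ that Step 2 leaves unchanged. The empty set is not heavy, and $E$ is disjoint from every minimal heavy set. Hence $E$ is not heavy. Let $\Pi_U$ be the term that the processed window adds to $S_U$. Since $\bar0\,\bar0^\top\preceq I$, we have
$$\operatorname{tr}(W_U\Pi_U)\le q(E)\le3L^T .$$

Also $0\preceq\Pi_U\preceq\rho I$, where $\rho=(2Ld)^{|U|}$, so $\exp(\Pi_U/\rho)\preceq I+2\Pi_U/\rho$. By the Golden–Thompson inequality, each window multiplies $\operatorname{tr}\exp(S_U/\rho)$ by at most $1+6L^T/\rho$. After the last window, therefore,
$$\|S_U\|\le6L^TJ+\rho|U|\ln(d+1).$$
The map $\bar y\mapsto y-x$ is linear with norm at most $1+r_0$. It follows that
$$\Big\|\sum_ja_ja_j^\top\Big\|,\ \Big\|\sum_jb_jb_j^\top\Big\|\le CL^TJ,\qquad \|F_0\|\le CL^{T+1}(d^\iota J+d^T)\le CL^{2T}d^{T/2}J. \tag{4}$$
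Step 1 gives
$$\|a_j\|^2,\ \|b_j\|^2\le C(Ld)^h,\qquad \langle c_j,c_l\rangle^2\le C(L^2d)^\iota\quad(j\ne l). \tag{5}$$

*An ideal run.* Let $y$ be a marked point, and let $H\succeq0$ be independent of it. A union bound over an eigenbasis of $H$ shows that, for large $C_2$,
$$\bar y^\top H\bar y\le L\operatorname{tr}H\quad\text{with probability at least }1-M^{-5}. \tag{6}$$

Consider an ideal run of $\mathcal B$ that never replaces a marked point. In Step 1 it examines only unmarked points and pairs of them. In Step 2 it examines only sets $E$ that avoid the marked position. In this run, the matrices $W_U$ and the processed unmarked points of window $j$ depend only on $\xi_1,\dots,\xi_{j-1}$.

Let $i$ be the marked position of window $j$, and let $i\in E$. In the ideal run,
$$q(E)=\bar y_{ji}^\top H\bar y_{ji}+q',\qquad q(E\setminus\{i\})=\operatorname{tr}H+q',$$
where $H\succeq0$ and $q'\ge0$ are independent of $\xi_j$. By (6), the following statements hold together with probability at least $1-CM^{-3}$:

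- Every marked point passes the norm test.
- Every pair containing a marked point passes the inner product test.
- We have $q(E)\le Lq(E\setminus\{i\})$ for all $j$ and $E$ as above.

The last statement implies that minimal heavy sets avoid the marked position. By induction on $j$, the actual and ideal runs coincide on this event. In particular, the ideal run satisfies (4) and (5) on it.

*Two martingales.* We work with the ideal run. By symmetry, write $\xi_j=\sigma_j\zeta_j$ with independent uniform signs $\sigma_j$, and condition on all $\zeta_j$. Exactly one of $a_j,b_j,c_j$ contains the factor $\sigma_j$. Apart from this factor, all three are determined by the earlier signs. Hence Fact 3 applies both to $F$ and to $X_j(z)$ for any fixed $z$.

For odd $T$, the vector $c_j$ equals, up to sign, one of three fixed vectors: $\zeta_j$, $-x$, or the original unmarked point minus $x$. For even $T$ it equals $1$. Apply Fact 3 to $X_j(z)$ for each $j$ and each of these values, with $t^2=CL$. For the realized value $z=c_j$, the bounds (4) and (5) give variation at most $C(L^2d)^\iota(Ld)^hL^TJ$. Outside a further event of probability at most $M^{-3}$, we obtain
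$$\max_j\|X_j(c_j)\|^2\le CL^{2\iota+h+T+1}d^{\iota+h}J .$$

The variation of $F$ is at most $C(Ld)^hL^TJ\max_j\|X_j(c_j)\|^2$. A second application of Fact 3, with failure probability at most $M^{-3}$, gives
$$\|F\|^2\le CL^{3T+\iota+2}d^TJ^2\le CL^{4T}d^TJ^2 .$$
Together with (4), this proves the lemma. ∎

It remains to locate the solutions of $G(u)\preceq\delta^2I$. The next procedure covers the solutions in a ball by a constant number of smaller balls. It uses a small constant $\eta\in(0,1/2)$ and the polynomials $g_1(w)=\|w\|^2-1/4$ and $g_2(w)=1-\|w\|^2$.

**Procedure $\mathcal C$.**

*Input:* a center $z$ and a radius $r$.

*Step 1.* Consider linear functionals $\tilde{\mathbb E}$ on polynomials in $w\in\mathbb R^d$ of degree at most $2T(T+1)$. Require that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}[g_1^kg_2^lf^2]\ge0,\qquad \tilde{\mathbb E}\big[\mathbf f^\top(\delta^2I-G(z+rw))\mathbf f\big]\ge0 .$$
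Here $k,l\ge0$ and the polynomial $f$ range over all choices within the degree bound, and $\mathbf f$ ranges over vector polynomials of degree at most $T$. Minimize the Frobenius norm of $\Sigma=\tilde{\mathbb E}[ww^\top]$. This is a semidefinite program of polynomial size with a compact feasible set.

*Step 2.* If the program is feasible, take an orthonormal eigenbasis of the optimal $\Sigma$. Form the points $z\pm\eta re$ for all basis vectors $e$ with eigenvalue at least $\eta^2$.

*Output:* these points and $z$.

**Lemma 3.** *Procedure $\mathcal C$ returns at most $1+2/\eta^2$ points. The constants $\eta$ and $C_4\ge1$ can be chosen so that, if $G(x)\preceq\delta^2I$, $\|x-z\|\le r$ and $r\ge C_4\delta^{1/T}$, then one of these points is within $r\sqrt{1-\eta^2}$ of $x$.*

*Proof.* The first claim follows from $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$. For the second, we first show that every feasible functional has $\|\Sigma\|_F\ge c$.

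Take $T+1$ groups of variables $w_0,\dots,w_T$, and denote the product of $T+1$ copies of the functional again by $\tilde{\mathbb E}$. Tensor products of positive semidefinite forms are positive semidefinite. The constraints for each $w_a$ therefore remain valid when $f$ and $\mathbf f$ depend on all the variables. In particular, $\tilde{\mathbb E}$ satisfies the Cauchy–Schwarz inequality. Every polynomial to which we apply it has total degree at most $2T(T+1)$.

The identity
$$1-\langle w_a,w_b\rangle^2=\big(\|w_a\|^2\|w_b\|^2-\langle w_a,w_b\rangle^2\big)+g_2(w_a)\|w_b\|^2+g_2(w_b)$$
gives $\tilde{\mathbb E}[\langle w_a,w_b\rangle^2f^2]\le\tilde{\mathbb E}f^2$. Hence every product $m$ of at most $K$ such inner products satisfies
$$\tilde{\mathbb E}m^2\le1,\quad\text{and}\quad\tilde{\mathbb E}m^2\le\|\Sigma\|_F^2\ \text{ if $m$ has a factor $\langle w_a,w_b\rangle$ with }a\ne b. \tag{7}$$

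Put
$$v=\sum_{a=0}^T8^aw_a,\qquad t_a=\langle v,w_a\rangle,\qquad V=\prod_{a<b}(t_b-t_a).$$
The polynomial $P(t)=r^{-T}p(v,\langle v,z\rangle+rt)$ is monic of degree $T$. Replace the last column of the Vandermonde determinant by the values $P(t_a)$ and expand. This gives $V=\sum_a\pm V_aP(t_a)$, where $V_a$ is the Vandermonde product with $t_a$ omitted. By (3), the matrix constraint and (7),
$$\tilde{\mathbb E}P(t_a)^2\le r^{-2T}\delta^2\,\tilde{\mathbb E}\|v\|^{2T}\le Cr^{-2T}\delta^2,\qquad \tilde{\mathbb E}V_a^2\le C .$$
Thus $|\tilde{\mathbb E}V|\le C\delta r^{-T}\le1/2$ for large $C_4$.

Now let $V^*=\prod_{a<b}(8^b\|w_b\|^2-8^a\|w_a\|^2)$. Each factor equals
$$(8^b/4-8^a)+8^bg_1(w_b)+8^ag_2(w_a),$$
with constant term at least $1$. Expanding the product gives $\tilde{\mathbb E}V^*\ge1$. Every term of $V-V^*$ contains an inner product of two different variables, so (7) gives $|\tilde{\mathbb E}(V-V^*)|\le C\|\Sigma\|_F$. Therefore $\|\Sigma\|_F\ge c$. Choose $\eta$ with $2\eta^2\le c^2$.

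Let $w=(x-z)/r$. If $\|w\|<1/2$, the point $z$ suffices. Otherwise, evaluation at $w$ is a feasible functional. The optimal $\Sigma$ is the point of least norm in a convex set containing $ww^\top$, so
$$w^\top\Sigma w\ge\|\Sigma\|_F^2\ge2\eta^2 .$$
Eigenvalues below $\eta^2$ contribute at most $\eta^2$ to the left side, and the remaining eigenvalues sum to at most $1$. Some selected $e$ therefore has $|\langle w,e\rangle|\ge\eta$. For the appropriate sign, $\|w\mp\eta e\|^2\le1-\eta^2$. ∎

**Algorithm $\mathcal A_2$.**

*Input:* an array $(y_{ji})$.

*Step 1.* Run Procedure $\mathcal B$ and form $G$ and $p$. Put $\varepsilon=C_4\delta^{1/T}$, $\mathcal Z=\{0\}$ and $r=r_0$.

*Step 2.* While $r>\varepsilon$, replace each $z\in\mathcal Z$ by the output of Procedure $\mathcal C$ for $(z,r)$, and then multiply $r$ by $\sqrt{1-\eta^2}$.

*Step 3.* Define $\mathcal R(v)$ as the set of real parts of the roots of $p(v,\cdot)$.

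*Output:* the result of Algorithm $\mathcal A$ for $\varepsilon,\mathcal Z,\mathcal R$.

**Theorem 2.** *Let $M\ge Cd^{T/2}$. On every instance of Problem 2, the first stage followed by Algorithm $\mathcal A_2$ runs in time polynomial in $N$ and $d$ and returns at most $CN/M$ points. With probability at least $1-1/M$, their error is at most*
$$C\,d^{1/4}M^{-1/(2T)}\ln M .$$
*The same holds if the errors are i.i.d. with an unknown symmetric law such that $\mathbb P(|\langle v,\xi\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and all $t>0$.*

*Proof.* Step 2 has $\mathcal O(\ln M)$ rounds, and each multiplies $|\mathcal Z|$ by at most a constant. The running time is therefore polynomial.

Suppose that the first stage succeeds and that the event of Lemma 2 occurs. Lemma 3 gives $\operatorname{dist}(x,\mathcal Z)\le\varepsilon$. By (3), $|p(v,\langle v,x\rangle)|\le\delta$ for every unit $v$, so $p(v,\cdot)$ has a root within $\delta^{1/T}\le\varepsilon$ of $\langle v,x\rangle$. Hence (2) holds, and Lemma 1 gives the stated error. Fact 1 and the proof of Lemma 2 use only the listed properties of the errors. ∎

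## 5 Lower Bounds

We construct a random scalar sequence in which the state $\varepsilon$ recurs along an admissible set, although all joint moments of degree less than $T$ are those of pure noise.

Let $H_k$ be the Hermite polynomials, defined by $e^{zs-z^2/2}=\sum_kH_k(s)z^k/k!$. Write $\nu_\varepsilon=\mathcal N(\varepsilon,1)$, so that $\int H_k\,d\nu_\varepsilon=\varepsilon^k$.

**Lemma 4.** *Let $T_{\min}<T$. There is $\varepsilon_0\in(0,1)$, depending only on $T$, such that for every $M$ and $0<\varepsilon\le\varepsilon_0$ there is a law $Q_\varepsilon$ of $s\in\mathbb R^{MT}$ with the following properties.*

*(a) It is a finite mixture of laws. Under each of them, the coordinates in some admissible set are i.i.d. with law $\nu_\varepsilon$ and are independent of the other coordinates.*

*(b) Its density relative to the standard Gaussian law is square integrable. The moments $\mu_\alpha=\mathbb E\prod_iH_{\alpha_i}(s_i)$ satisfy $|\mu_\alpha|\le(C\varepsilon)^{|\alpha|}$ and*
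$$\Psi(\theta):=\sum_\alpha\frac{\mu_\alpha^2}{\alpha!}\,\theta^{|\alpha|}\le\exp\big(CM\varepsilon^{2T}\theta^T\big),\qquad0\le\theta\le1 .$$

*(c) The product of any $T$ consecutive coordinates has mean $-(-\varepsilon)^T$. Two such products are uncorrelated if their index sets are at distance at least $2T^3$.*

*Proof.* Put $\Lambda=T^3$ and $C_0=T2^\Lambda$.

*A bounded correction.* We first find a real function $g$ such that, with $\hat g_k=\int H_kg\,d\nu_\varepsilon$,
$$(1+\|g\|_\infty)^\Lambda-1\le\frac1{8C_0^2},\qquad \hat g_0=0,\qquad \hat g_k=-\varepsilon^k\ \ (1\le k<T),\qquad|\hat g_k|\le(C\varepsilon)^k. \tag{8}$$

Let $A\ge1$, and let $1+\sum_{k=1}^{T-1}\beta_kw^k$ be the Taylor polynomial of $\exp(-A^{-1}\arcsin w)$. Define
$$\tau(t)=\sum_{k=1}^{T-1}\beta_k\sin^kt=\sum_{|m|<T}\tau_me^{\mathrm imt},\qquad g(s)=\sum_{|m|<T}\tau_m\exp\Big(\mathrm imA\varepsilon(s-\varepsilon)+\frac{(mA\varepsilon)^2}2\Big).$$
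Then $\tau(t)=e^{-t/A}-1+\mathcal O(t^T)$, and $\sum|\tau_m|\to0$ as $A\to\infty$. The function $g$ is real, and $\|g\|_\infty\le2\sum|\tau_m|$ for $\varepsilon\le1/(AT)$. A large constant $A$ therefore gives the first condition in (8). A Gaussian integral gives
$$\sum_k\hat g_k\frac{z^k}{k!}=e^{\varepsilon z}\tau(A\varepsilon z)=1-e^{\varepsilon z}+\mathcal O(z^T).$$
In particular, $\hat g_k=\varepsilon^k\sum_m\tau_m(1+\mathrm imA)^k$. The other conditions in (8) follow.

*Routes that avoid a sparse set.* Let $b=\lceil MT/\Lambda\rceil$ and $n=b\Lambda$. Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_b$ of length $\Lambda$. For $B\subseteq\{1,\dots,n\}$, put $B_j=B\cap I_j$ and $B_0=B_{b+1}=\emptyset$. Call $B$ *sparse* if $|B_j|+|B_{j+1}|<T$ for $0\le j\le b$.

Let $\rho,\rho'$ be residues modulo $T$. A *route* from $\rho$ to $\rho'$ in $I_j$ is an increasing sequence with gaps in $\{T-1,T\}$. It starts at the first element of $I_j$ with residue $\rho$ and ends at the last element with residue $\rho'$.

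If $|B_j|<T$ and neither residue occurs in $B_j$, then some route avoids $B_j$. To see this, cut $I_j$ into $T$ pieces of length $T^2$ and choose a piece that misses $B_j$. Follow the class $\rho$ to its first element in that piece. At most $T-1$ steps of length $T-1$ reach the class $\rho'$ without leaving the piece. Then follow the class $\rho'$.

For sparse $B$, choose $\rho_0,\dots,\rho_b$ independently, with $\rho_j$ uniform among the residues absent from $B_j\cup B_{j+1}$. In each $I_j$, independently choose a uniform route from $\rho_{j-1}$ to $\rho_j$ that avoids $B_j$. The union $\mathcal K$ of the routes starts in $\{1,\dots,T\}$ and has gaps in $\{T-1,T\}$. Its first $M$ elements form an admissible subset of $\{1,\dots,MT\}$.

Let $\pi_B(\mathcal K)$ be the probability of obtaining $\mathcal K$, and put $\pi_B=0$ if $B$ is not sparse. A possible outcome $\mathcal K$ determines all residues and routes, and has $\pi_\emptyset(\mathcal K)>0$. For fixed $\mathcal K$, we can therefore write
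$$\pi_B(\mathcal K)=\pi_\emptyset(\mathcal K)\prod_{j=0}^b\kappa_j(B_j,B_{j+1}),\qquad \kappa_j(\emptyset,\emptyset)=1,\quad0\le \kappa_j\le C_0 .$$
The factor $\kappa_j$ accounts for the $j$th sparsity condition, the choice of $\rho_j$, and, when $j<b$, the route in $I_{j+1}$.

*Positivity.* Define
$$f_{\mathcal K}(s)=\sum_B\pi_B(\mathcal K)\prod_{i\in B}g(s_i).$$
This function does not depend on the coordinates in $\mathcal K$. We claim that it is positive.

Put $Z_0(\emptyset)=1$. For $B'\subseteq I_{j+1}$, with $I_0=I_{b+1}=\emptyset$, put
$$Z_{j+1}(B')=\prod_{i\in B'}g(s_i)\sum_{B''\subseteq I_j}Z_j(B'')\,\kappa_j(B'',B').$$
Then $f_{\mathcal K}=\pi_\emptyset(\mathcal K)Z_{b+1}(\emptyset)$. Let $E_j=\sum_{B'\ne\emptyset}|Z_j(B')|$. Suppose that $Z_j(\emptyset)>0$ and $E_j\le Z_j(\emptyset)/(2C_0)$, as is true for $j=0$. By (8),
$$Z_{j+1}(\emptyset)\ge Z_j(\emptyset)-C_0E_j\ge\frac{Z_j(\emptyset)}2,\qquad E_{j+1}\le\frac{2C_0Z_j(\emptyset)}{8C_0^2}\le\frac{Z_{j+1}(\emptyset)}{2C_0}.$$
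The claim follows by induction.

*The law.* Consider the positive measure
$$\sum_{\mathcal K}f_{\mathcal K}(s)\,\nu_\varepsilon^{\otimes n}(ds)=\sum_{B\text{ sparse}}\ \prod_{i\in B}g(s_i)\ \nu_\varepsilon^{\otimes n}(ds).$$
Its mass is $1$ because $\hat g_0=0$. Let $Q_\varepsilon$ be its marginal on the first $MT$ coordinates. The left side proves (a). Square integrability holds because $g$ is bounded. The right side gives
$$\mu_\alpha=\sum_{\substack{B\subseteq\operatorname{supp}\alpha\\B\text{ sparse}}}\ \prod_{i\in B}\hat g_{\alpha_i}\prod_{i\notin B}\varepsilon^{\alpha_i}. \tag{9}$$
Hence $|\mu_\alpha|\le(C\varepsilon)^{|\alpha|}$.

A subset of $T$ consecutive indices is sparse exactly when it is a proper subset. Also, the sum (9) factors over index sets at distance at least $2\Lambda$. Together with $\hat g_1=-\varepsilon$, these observations prove (c).

*The bound on $\Psi$.* Split $\operatorname{supp}\alpha$ into clusters at gaps of length at least $2\Lambda$. Suppose that the entries of $\alpha$ in some cluster sum to less than $T$, and take an index $i$ in that cluster. Adding or removing $i$ does not affect whether a subset of $\operatorname{supp}\alpha$ is sparse. Since $\hat g_{\alpha_i}=-\varepsilon^{\alpha_i}$, the terms of (9) cancel in pairs.

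Thus, if $\mu_\alpha\ne0$ and $|\alpha|=k\ge1$, there are $m\le k/T$ clusters. Write $\alpha$ as a nondecreasing list of $k$ indices. The list is determined by the first indices of its clusters and, for each entry, either its difference from the preceding entry or a symbol announcing a new cluster. There are at most $\binom nm(2\Lambda+1)^k$ such lists. For small $\varepsilon_0$, it follows that
$$\Psi(\theta)\le1+\sum_{m\ge1}\frac{n^m}{m!}\sum_{k\ge mT}(C\varepsilon^2\theta)^k\le1+2\sum_{m\ge1}\frac{\big(n(C\varepsilon^2\theta)^T\big)^m}{m!}\le\exp\big(2n(C\varepsilon^2\theta)^T\big).$$
Since $n\le CM$, this proves (b). ∎

For $x=\varepsilon v$ with $\|v\|=1$ and $0<\varepsilon\le\varepsilon_0$, define a law $\mathbb P_x$ of $(y_1,\dots,y_{MT})$. The components along $v$ have law $Q_\varepsilon$. Independently of them, the components orthogonal to $v$ are independent standard Gaussians. Let $\mathbb P_0$ be the law of $MT$ independent standard Gaussian points.

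If $N\ge MT$, append zeros to reach length $N$. By Lemma 4(a), $\mathbb P_x$ is then a mixture of instances of Problem 2 with state $x$. By Parseval's identity, its density $\lambda_x=d\mathbb P_x/d\mathbb P_0$ satisfies $\mathbb E_0\lambda_x^2=\Psi(1)$.

**Theorem 3.** *Let $T_{\min}<T$, $N\ge MT$ and $M\ge d$. For every procedure that outputs at most $\ell$ points, there is an instance of Problem 2 on which, with probability at least $1/2$, its error is at least*
$$c\,\ell^{-1/d}\,(d/M)^{1/(2T)} .$$

*Proof.* Take $r=c(d/M)^{1/(2T)}\le\varepsilon_0$, with $c$ so small that $\mathbb E_0\lambda_x^2\le e^d$ whenever $\|x\|\le r$. Put $r'=r/(e(4\ell)^{1/d})$. Let $\Omega_x$ be the event that the output has a point within $r'$ of $x$. The Cauchy–Schwarz inequality gives
$$\mathbb P_x(\Omega_x)^2\le e^d\,\mathbb P_0(\Omega_x).$$
Average over $x$ uniform in the ball of radius $r$. By comparison of volumes, the average of $\mathbb P_0(\Omega_x)$ is at most $\ell(r'/r)^d=e^{-d}/4$. Some $x\ne0$ therefore has $\mathbb P_x(\Omega_x)\le1/2$. The same bound holds for some instance in the mixture $\mathbb P_x$. ∎

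To examine the rate in Theorem 2, consider testing on two sequences of length $MT$. Under $\mathbf P_0$, they are independent with law $\mathbb P_0$. Under $\mathbf P_1$, a uniform unit vector $v$ is drawn, and then both sequences are drawn independently from $\mathbb P_{\varepsilon v}$.

**Theorem 4.** *Let $T_{\min}<T$, $N\ge MT$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Every polynomial $f$ of degree at most $D\le d$ in the coordinates of the two sequences satisfies*
$$(\mathbf E_1f-\mathbf E_0f)^2\le\Big(\exp\big(CM\varepsilon^{2T}(D/d)^{T/2}\big)-1\Big)\operatorname{Var}_0f .$$

*(b) Suppose that an algorithm outputs at most $\ell$ points and, on every instance of Problem 2, has error at most $\varepsilon/2$ with probability at least $2/3$. With polynomial additional time, it yields a test whose acceptance probabilities under $\mathbf P_1$ and $\mathbf P_0$ differ by at least $2/3-C\ell/(M\varepsilon^{2T})$.*

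*Proof.* (a) Write $\Psi(\theta)^2=\sum_k\psi_k\theta^k$, where $\psi_0=1$ and $\psi_k\ge0$. For a standard Gaussian point $y$ and unit vectors $v,v'$,
$$\mathbb E\big[H_k(\langle v,y\rangle)H_l(\langle v',y\rangle)\big]=k!\,\langle v,v'\rangle^k\,\mathbf 1\{k=l\}.$$
Hence the projection of $d\mathbf P_1/d\mathbf P_0$ on polynomials of degree at most $D$ has squared norm $\sum_{k\le D}\psi_k\,\mathbb E\langle v,v'\rangle^k$, where $v,v'$ are independent and uniform. The odd moments vanish, and the even ones are at most $(D/d)^{k/2}$. The squared norm is thus at most $\Psi(\sqrt{D/d})^2$. Subtract the constant term, and apply Lemma 4(b) and the Cauchy–Schwarz inequality.

(b) Run the algorithm on the first sequence, padded with zeros. In the second sequence, choose $m\ge cM$ windows of length $T$ at mutual distances at least $2T^3$. For each nonzero output point $z$, put $w=z/\|z\|$ and average $\prod_i\langle w,y_i\rangle$ over these windows. Accept if one of the averages has absolute value at least $(\varepsilon/2)^T/2$.

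Under $\mathbf P_0$, each average has mean $0$ and variance $1/m$. The test accepts with probability at most $C\ell/(M\varepsilon^{2T})$.

Under $\mathbf P_1$, with probability at least $2/3$ some $z$ is within $\varepsilon/2$ of $\varepsilon v$, and then $\langle w,v\rangle\ge1/2$. Condition on $v$ and on this $z$. By Lemma 4(b) and (c), the window products are uncorrelated, have second moments at most $C$, and have common mean $-(-\varepsilon\langle w,v\rangle)^T$. By Chebyshev's inequality, the test then rejects with probability at most $C/(M\varepsilon^{2T})$. ∎

**Remark 1.** Suppose that $\ell\ll M\varepsilon^{2T}\ll(d/D)^{T/2}$. By Theorem 4, error $\varepsilon/2$ would solve a testing problem on which polynomials of degree $D$ have vanishing advantage. For polylogarithmic $D$, the upper end of this range agrees with Theorem 2 up to logarithmic factors. For $T\ge3$, the range includes parameters for which Algorithm $\mathcal A_1$ succeeds. This is the usual kind of evidence for a computational gap [17]. It is not a proof of hardness for all polynomial-time algorithms.

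## 6 Conclusion

A fixed upper bound on the gaps makes it possible to recover a repeated state consistently, up to a short list, among arbitrary points that do not depend on the measurement errors. For Gaussian errors, fixed $T_{\min}<T_{\max}$, fixed $\beta$ and $\max\{Cd,\beta N\}\le M\le N/T_{\max}$, the minimax error of a list of sufficiently large constant size has order $(d/N)^{1/(2T_{\max})}$. The exponent does not depend on $T_{\min}$.

In this regime, the error can tend to zero exactly when $d=o(N)$. Our polynomial-time algorithm achieves this when $d=o(N^{2/T_{\max}}/\ln^4N)$. For $T_{\max}=2$, its error is optimal up to a logarithmic factor. The optimal rate when $T_{\max}$ grows with $N$ remains open.
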